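# KEEPING ALL CUTS CAN BE EXPONENTIALLY SLOWER THAN KEEPING THREE IN A BARRIER BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the null steps in one iteration of the bundle method of Salmon, Strodiot and Nguyen for multivalued variational inequalities. The feasible set is the unit ball, the kernel is Euclidean, and the logarithmic or inverse barrier has weight $1/\nu$. The convex term takes its values in $[0,1]$ on the ball and need not be Lipschitz continuous. The method comes with two models, one keeping all cuts and the other keeping three. For a fixed center and step size, we prove that the three-cut model reaches the tolerance $\Delta$ within $O(\Delta^{-5}\log^2(2\nu/\Delta))$ null steps in every Hilbert space. The full model admits no such bound. In $\mathbb R^n$, for fixed data with a forward step leaving the ball and a small enough tolerance, its worst-case count has the exact order $(\log\nu)^n/\log\log\nu$. We also construct a piecewise linear function on $\mathbb R^n$ for which, with $\Delta=1/(10n)$ and $\nu\ge(80n)^{72n}$, the full model makes $2^{n+1}-2$ null steps and the three-cut model makes polynomially many. This separation also holds without a barrier.

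**Key words.** variational inequality, bundle method, barrier function, null steps, aggregation, worst-case complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider a real Hilbert space $H$, a monotone multivalued operator $F$, a closed convex set $C$ and a lower semicontinuous proper convex function $\varphi$. The associated variational inequality is

$$(P)\qquad \text{find } x^*\in C \text{ such that } 0\in F(x^*)+\partial(\varphi+\psi_C)(x^*),$$

where $\psi_C$ is the indicator function of $C$. Salmon, Strodiot and Nguyen [15] solve $(P)$ by combining Cohen's auxiliary problem principle [2] with the bundle scheme of Correa and Lemaréchal [3]. With the Euclidean kernel, one iteration starts from a center $x$, takes a forward step $p=x-\mu r$ with $r\in F(x)$, and solves the problems

$$\min_y\ \theta^i(y)+\psi(y)+\frac1{2\mu}\|y-p\|^2,\qquad i=1,2,\dots \tag{1.1}$$

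Here $\theta^i\le\varphi$ is a piecewise linear model and $\psi$ is a barrier for $C$ with weight $1/\nu$. Step $i$ is *null* if the model error at the solution exceeds a tolerance $\Delta$. The first step that is not null gives the next center.

Two models are proposed in [15]. The *full model* keeps every cut. The *three-cut model* keeps the cut at the center, the latest cut, and an aggregate cut in the sense of Kiwiel [7].

The barrier is there because $\varphi$ may have no subgradient on the boundary of $C$. However, the finiteness of the loop (1.1) is proved in [15, Proposition 2.1] only when $\partial\varphi$ is bounded on bounded subsets of $\operatorname{int}C$. This excludes functions such as $1-\sqrt{1-\|y\|^2}$ on the unit ball. In particular, contrary to a remark in [15], the hypothesis is not automatic in finite dimension. Without it, a weaker barrier lets the method meet steeper cuts. We ask how the number of null steps then depends on $\nu$. Large values matter, since the rule for choosing $\nu$ in [15] can force geometric growth along the iterations (see the remark in §2).

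Complexity bounds for proximal bundle methods are due to Kiwiel [8], Du and Ruszczyński [6], and Díaz and Grimmer [5]. The closest to our setting are those of Liao and Zheng [11], who treat composite subproblems and the same stopping test. For nonsmooth functions, these bounds are quadratic in the largest subgradient norm $G$, and they are the same for full and aggregated models. With the logarithmic barrier they give $O(\nu^2)$ null steps. Lin and Zhang [12] show that more cuts improve the guarantees for piecewise smooth functions with quadratic growth.

On the negative side, exponential examples are known for Kelley's unstabilized method (Nemirovski's example, see [14, §3.3]) and for Wolfe's algorithm [4]. Too much memory can also prevent acceleration of subspace methods for smooth problems [10]. We know of no example in which a proximal bundle loop becomes exponentially longer because cuts are kept instead of aggregated.

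We take for $C$ the unit ball and assume only that $0\le\varphi\le1$ on $C$. Accuracy is thus measured against the variation of $\varphi$, as in [13]. For $\mu\le1$ and $\|p\|\le2$ we obtain three results.

First, for fixed $x$ and $\mu$, the three-cut model makes $O(\Delta^{-5}\log^2(2\nu/\Delta))$ null steps, whatever the dimension (Theorem 3.4). The quadratic dependence on $G$ is replaced by $\log^2G$, at the cost of a higher power of $1/\Delta$.

Second, there is an instance in $\mathbb R^n$, with $\Delta=1/(10n)$ and any $\nu\ge(80n)^{72n}$, on which the full model makes $2^{n+1}-2$ null steps and the three-cut model makes $O(n^7\log^2(2n))$ (Theorem 4.4). Hence the conditions (C1)–(C4) imposed on the models in [15] imply no bound polynomial in $n$, $1/\Delta$ and $\log\nu$. The Lipschitz constant of this instance is exponentially large, as the known upper bounds require.

Third, for fixed $n,x,\mu,p$ with $\|p\|>1$ and fixed $\Delta\le(\|p\|-1)/(10n)$, the worst-case count of the full model is of exact order $(\log\nu)^n/\log\log\nu$ (Theorem 5.4).

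These results concern a single loop (1.1), not the convergence of the centers. In §2 we fix the setting and estimate steep cuts. The three-cut model is analyzed in §3. The example, a nested construction in the tradition of Klee and Minty [9], is built in §4. The matching upper bound is proved in §5 by combining a parabolic rescaling of caps with an observation of Clarkson [1] on violated constraints.

## 2. The inner loop and its cuts

From now on $C$ is the closed unit ball of $H$ and $\delta(y)=1-\|y\|^2$. We denote by $\Phi$ the class of lower semicontinuous proper convex functions with values in $[0,1]$ on $C$. For $1\le\nu<\infty$, the barrier is $\psi(y)=\nu^{-1}B(\|y\|^2)$, where

$$B(s)=-\log\min\{1/2,\,1-s\}\qquad\text{or}\qquad B(s)=\frac1{1-s}$$

for $s<1$, and $B(s)=+\infty$ otherwise. These are the two barriers of [15]. Both satisfy $0\le B(s)\le1/(1-s)$ on $[0,1)$. On $(1/2,1)$, we have $B'(s)\ge1/(1-s)$ and $B''$ is increasing.

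We also allow $\nu=\infty$, meaning $\psi=\psi_C$. In that case we assume that subgradients of uniformly bounded norm are returned on $C$.

The remaining data satisfy

$$\|x\|<1,\qquad 0<\mu\le1,\qquad\|p\|\le2,\qquad0<\Delta\le1. \tag{2.1}$$

With the step sizes and tolerances of [15], this holds at all but finitely many iterations. We put

$$K=1+\frac2\mu+\frac2{1-\|x\|}\ge5,\qquad q(y)=\psi(y)+\frac1{2\mu}\|y-p\|^2 .$$

The function $q$ is strongly convex with modulus $1$. Since $\psi$ is nondecreasing along rays,

$$q((1-t)y)\le q(y)+2t/\mu\qquad(y\in C,\ 0\le t\le1). \tag{2.2}$$

For a trial point $y^j$, let $g_j\in\partial\varphi(y^j)$ be the returned subgradient and let $c_j=\varphi(y^j)+\langle g_j,\cdot-y^j\rangle$ be the cut.

**Inner loop.** Start with $y^0=x$, $\theta^1=c_0$ and $i=1$.

*Step 1.* Compute the minimizer $y^i$ of $\theta^i+q$ and a vector $\sigma_i\in\partial\theta^i(y^i)$ with $-\sigma_i\in\partial q(y^i)$. Put
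$$a_i=\theta^i(y^i)+\langle\sigma_i,\cdot-y^i\rangle,\qquad e_i=\varphi(y^i)-\theta^i(y^i).$$

*Step 2.* Stop if $e_i\le\Delta$. Otherwise step $i$ is null, and Step 1 is repeated with

$$\theta^{i+1}=\max\{c_0,\dots,c_i\}\quad\text{(full model)}$$
or
$$\theta^{i+1}=\max\{c_0,a_i,c_i\}\quad\text{(three-cut model)}.$$

These are the models [15, (2.5) and (2.6)]. The second is written so that $\psi$ need not be differentiable. In both cases $c_0\le\theta^i\le\varphi$, the function $a_i$ is a convex combination of the pieces of $\theta^i$ active at $y^i$, and $y^i$ minimizes $a_i+q$.

The first lemma shows that a steep cut matters only on a small cap of the ball.

**LEMMA 2.1.** *Let $c$ be an affine function with slope $g$ such that $c\le V$ on $C$, and let $y,z\in C$.*

*(a) If $g\ne0$ and $v=g/\|g\|$, then*
$$c(z)\le V-\tfrac12\|g\|\,[\delta(z)+\|z-v\|^2]\le V-\|g\|(1-\|z\|).$$

*(b) If $c(y)\ge0$, then $\|g\|\delta(y)\le2V$ and*
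$$\langle g,y-z\rangle\le\tfrac12\|g\|\,[\delta(z)-\delta(y)+\|z-y\|^2]+\sqrt{2V\|g\|}\,\|z-y\|.$$

*Proof.* For a unit vector $v$,
$$1-\langle v,z\rangle=\tfrac12[\delta(z)+\|z-v\|^2]. \tag{2.3}$$
Part (a) follows because $c(z)=c(v)-\|g\|(1-\langle v,z\rangle)$.

In (b) we may assume $g\neq0$. By (a), both $\delta(y)$ and $\|y-v\|^2$ are at most $2V/\|g\|$. Now subtract (2.3) at $y$ from (2.3) at $z$, and use
$$\|z-v\|^2-\|y-v\|^2\le\|z-y\|^2+2\|z-y\|\,\|y-v\|.\qquad\square$$

**LEMMA 2.2.** *Let $\varphi\in\Phi$. Then $\|g_0\|\le1/(1-\|x\|)$ and $c_0\ge-2/(1-\|x\|)$ on $C$. If $\nu<\infty$, then $\|g_i\|\le2K\nu$ for all $i$, with either model.*

*Proof.* The claims on $c_0$ follow from Lemma 2.1(a) with $V=1$ and $z=x$. Let $i\ge1$ and $s=\|y^i\|^2$. If $s>1/2$, the optimality condition is
$$\sigma_i+\mu^{-1}(y^i-p)+2\nu^{-1}B'(s)y^i=0.$$
Taking the inner product with $y^i$ gives
$$\frac1{\nu\,\delta(y^i)}\le\frac{2sB'(s)}\nu\le\frac2\mu+a_i(0)-a_i(y^i)\le\frac2\mu+1-c_0(y^i)\le K .$$
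So $\delta(y^i)\ge1/(K\nu)$, which is also true when $s\le1/2$. Lemma 2.1(b) gives the result. □

In what follows, $G\ge K$ is any bound on the norms $\|g_j\|$. For finite $\nu$ we can always take $G=2K\nu$.

*Remark.* Put $b(y)=B(\|y\|^2)$. The proof of [15, Proposition 3.9(c)] takes $\nu_k$ at least as large as the norm of a subgradient of $b$ at the center $x^k$. Consider $H=\mathbb R$, $\varphi=0$, $F\equiv-3$ and the logarithmic barrier. Suppose that $\mu_{k+1}\ge\mu_k/2$, $x^0>1/\sqrt2$ and $b'(x^0)\ge1/\mu_0$. If $x^k>1/\sqrt2$ and $b'(x^k)\ge1/\mu_k$, then
$$x^{k+1}-x^k<1-x^k\le1/b'(x^k)\le\mu_k.$$
The optimality condition then gives $x^{k+1}>x^k$ and $b'(x^{k+1})\ge2\nu_k\ge2b'(x^k)$. By induction, $\nu_k\ge2^kb'(x^0)$.

## 3. Complexity of the three-cut model

In this section we subtract $c_0$ from $\varphi$, $\theta^i$, $c_i$ and $a_i$, and add it to $q$. We also shift $q$ by a constant so that $\min q=q(y^1)=0$. The trial points and the errors $e_i$ do not change, and we keep the same symbols. By (2.2) and Lemma 2.2, we now have
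$$c_0=0,\qquad\varphi(x)=0,\qquad 0\le\varphi\le K\text{ on }C,\qquad\|g_i\|\le2G,$$
and
$$q((1-t)y)\le q(y)+Kt\qquad(y\in C,\ 0\le t\le1). \tag{3.1}$$

Put
$$m_i=a_i(y^i)+q(y^i),\quad\varepsilon_i=m_{i+1}-m_i,\quad\delta_i=\delta(y^i),\quad\gamma_i=\max\{1,\|g_i\|\}.$$
Both terms of $m_i$ are nonnegative, $m_1=0$ and $e_i\le K$. Lemma 2.1(b) gives $\gamma_i\delta_i\le2K$. By strong convexity,
$$a_i(z)+q(z)\ge m_i+\tfrac12\|z-y^i\|^2. \tag{3.2}$$

With $z=y^1$ this gives $m_i\le K$. With $z=0$ it gives $a_i(0)\ge-K$, and so $\|\sigma_i\|\le2K$ because $a_i\le K$ on $C$. With $z=y^{i+1}$ it gives
$$\varepsilon_i\ge(\theta^{i+1}-a_i)(y^{i+1})+\tfrac12\|y^{i+1}-y^i\|^2,$$
where both terms are nonnegative. Since $e_i=(c_i-a_i)(y^i)$ and $c_i\le\theta^{i+1}$, we obtain
$$\|y^{i+1}-y^i\|\le\sqrt{2\varepsilon_i},\qquad e_i\le\varepsilon_i+2K\sqrt{2\varepsilon_i}+\langle g_i,y^i-y^{i+1}\rangle. \tag{3.3}$$

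Finally, $a_{i+1}$ is a convex combination of $0$, $a_i$ and $c_i$. If $t_i$ is the weight of $c_i$, then
$$a_{i+1}(z)\le(1-t_i)a_i(z)+t_ic_i(z)\qquad\text{whenever }a_i(z)\ge0. \tag{3.4}$$

Let $\kappa=1/(200K^2)$. We call a null step *short* if $\gamma_i\varepsilon_i\le\kappa e_i^2$, and *long* otherwise. A short step moves the trial point away from the boundary, while a long step puts a definite amount of the new slope into the aggregate.

**LEMMA 3.1.** *A short step satisfies*
$$\delta_{i+1}\ge\delta_i+\frac\Delta{\gamma_i}\ge\Big(1+\frac\Delta{2K}\Big)\delta_i.$$
*A long step satisfies $t_i\gamma_i>\kappa\Delta$.*

*Proof.* By (3.3) and Lemma 2.1(b) with $V=K$,
$$e_i\le\tfrac12\|g_i\|(\delta_{i+1}-\delta_i)+2\gamma_i\varepsilon_i+2K\sqrt{2\varepsilon_i}+2\sqrt{K\gamma_i\varepsilon_i}.$$
For a short step, the last three terms add up to at most
$$\big(2\kappa K+2K\sqrt{2\kappa}+2\sqrt{K\kappa}\big)e_i\le e_i/2.$$
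Hence $\|g_i\|(\delta_{i+1}-\delta_i)\ge e_i>\Delta$. Together with $\gamma_i\delta_i\le2K$, this proves the first claim.

Next, (3.4) at $z=y^i$ gives $m_{i+1}\le a_{i+1}(y^i)+q(y^i)\le m_i+t_ie_i$. So a long step satisfies $\kappa e_i^2<\gamma_it_ie_i$. □

To count the long steps, we need to know that the aggregate is small near $y^1$ when $m_i$ is small.

**LEMMA 3.2.** *If $\delta_i\le1/K$, then $a_i(y^1)\le5Km_i$.*

*Proof.* Up to an affine function, $q(y)=\chi(\|y\|^2)$, where $\chi(s)=s/(2\mu)+\nu^{-1}B(s)$ is convex and increasing. For $\nu=\infty$, the last term is replaced by the indicator function of $(-\infty,1]$.

Put $s_j=\|y^j\|^2$ and $d=\|y^i-y^1\|$. Since $\sigma_1=0$, the chain rule provides positive numbers $\lambda_j\in\partial\chi(s_j)$, $j\in\{1,i\}$, such that
$$-\sigma_i=2\lambda_iy^i-2\lambda_1y^1=2(\lambda_i-\lambda_1)y^i+2\lambda_1(y^i-y^1). \tag{3.5}$$
For $\{j,k\}=\{1,i\}$, let $D_{jk}=\chi(s_j)-\chi(s_k)-\lambda_k(s_j-s_k)\ge0$. Expanding the squares gives
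$$q(y^j)-q(y^k)+\langle\sigma_k,y^j-y^k\rangle=D_{jk}+\lambda_kd^2.$$
The two choices of $(j,k)$ yield
$$D_{i1}+\lambda_1d^2=q(y^i)\le m_i,\qquad a_i(y^1)=m_i+D_{1i}+\lambda_id^2. \tag{3.6}$$

Suppose first that $\lambda_i<\lambda_1$. Then $4/5\le s_i\le s_1$. For finite $\nu$, the function $\chi''$ is increasing on $[s_i,s_1]$, so
$$D_{1i}=\int_{s_i}^{s_1}(s_1-s)\chi''(s)\,ds\le\int_{s_i}^{s_1}(s-s_i)\chi''(s)\,ds=D_{i1}.$$
For $\nu=\infty$ we have $D_{1i}=0$. In both cases (3.6) gives $a_i(y^1)\le2m_i$.

Suppose now that $\lambda_i\ge\lambda_1$. Since $a_i(x)\le0\le a_i(y^i)$, we have $\langle\sigma_i,y^i-x\rangle\ge0$. Moreover,
$$\langle y^i,y^i-x\rangle\ge1-\delta_i-\|x\|\ge1/K.$$
The inner product of (3.5) with $y^i-x$ therefore gives $\lambda_i-\lambda_1\le2K\lambda_1d$. Hence $\|\sigma_i\|\le(4K+2)\lambda_1d$ and, by (3.6),
$$a_i(y^1)\le a_i(y^i)+(4K+2)\lambda_1d^2\le(4K+3)m_i\le5Km_i.\qquad\square$$

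**PROPOSITION 3.3.** *Let $\omega=\kappa\Delta^3/(4K^4)$. If the steps $I,\dots,J$ are null, $m_I>0$ and $m_{J+1}\le(1+\omega)m_I$, then at most $12K^2/(\kappa\Delta)$ of them are long.*

*Proof.* Write $m=m_I$, and call step $i$ *steep* if $\gamma_i\ge2K^3/m$. A steep step has $\|g_i\|=\gamma_i\ge2K^2$, and so $\delta_i\le1/K$. We split the steps at the first one that is not steep.

*1. The initial run of steep steps.* Assume that this run is nonempty, and put $z=(1-m/K)y^1$. By (3.1), $q(z)\le m$. Thus $a_i(z)\ge0$ for $I\le i\le J+1$, by (3.2). Lemma 3.2 and $\|\sigma_I\|\le2K$ give
$$a_I(z)\le5Km+2m\le6Km.$$
At a steep step, Lemma 2.1(a) gives $c_i(z)\le K-\gamma_im/K\le-\gamma_im/(2K)$. So, by (3.4),
$$a_{i+1}(z)\le a_i(z)-t_i\gamma_i\,\frac m{2K}.$$
Summing over the run gives $\sum t_i\gamma_i\le12K^2$. By Lemma 3.1, the run contains at most $12K^2/(\kappa\Delta)$ long steps.

*2. The remaining steps.* Since $\varepsilon_i\le\omega m$, every step with $\gamma_i\le4K^4/(\Delta m)$ is short. In particular, the first step $j$ that is not steep is short, and Lemma 3.1 gives $\delta_{j+1}\ge\Delta m/(2K^3)$.

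Whenever $\delta_i\ge\Delta m/(2K^3)$, we have $\gamma_i\le2K/\delta_i\le4K^4/(\Delta m)$. Step $i$ is then short and $\delta_{i+1}\ge\delta_i$. By induction, all the steps $j,\dots,J$ are short. □

**THEOREM 3.4.** *Let $H$ be any real Hilbert space, let $\varphi\in\Phi$ and assume (2.1). The three-cut model makes at most*
$$c\,K^{11}\Delta^{-5}\log^2(G/\Delta)$$
*null steps, where $c$ is an absolute constant. For finite $\nu$, this holds with $G=2K\nu$ and with no assumption on $\partial\varphi$.*

*Proof.* Suppose that the steps $1,\dots,N$ are null. If $\varepsilon_1\le1$, then (3.3) gives $\Delta<6G\sqrt{\varepsilon_1}$. So in every case $m_2=\varepsilon_1\ge(\Delta/(6G))^2$.

Cover $[m_2,K]$ by $O(\omega^{-1}\log(G/\Delta))$ disjoint intervals of the form $[t,(1+\omega)t)$. The steps for which $m_i$ and $m_{i+1}$ lie in a given interval are consecutive, and Proposition 3.3 applies to them. At most one step leaves each interval. The number of long steps is therefore
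$$O\big(K^{10}\Delta^{-4}\log(G/\Delta)\big).$$

In a run of consecutive short steps, the first one produces $\delta\ge\Delta/(2G)$, and each later one multiplies $\delta$ by at least $1+\Delta/(2K)$. As $\delta\le1$, the run has length $O(K\Delta^{-1}\log(G/\Delta))$. The product of the two estimates bounds $N$. □

## 4. A long run of the full model

We return to the notation of §2. Let $H=\mathbb R^n$ and $P=\|p\|\in(1,2]$. Fix integers $L,M\ge1$ and put
$$\alpha=P^{-1/n},\qquad\beta=1-\alpha,\qquad\rho=\beta/20.$$
Then $(P-1)/(2n)\le\beta\le\min\{1/2,1/n\}$ and $\rho\le1/40$.

The trial points will be indexed by *words* $w$ of length $0\le|w|\le n$. The first $n-1$ letters lie in $\{1,\dots,L\}$ and the $n$th lies in $\{1,\dots,M\}$. Words are ordered lexicographically by $\preceq$, each word preceding its extensions. A word counts as a prefix of itself. We write $w^-$ for $w$ without its last letter, and $w^+$ for the successor of $w$.

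Define scales by $r_\emptyset=\min\{\mu,1-\|x\|\}$ and
$$r_{wj}=\rho^{L+1-j}r_w\quad(|w|\le n-2),\qquad r_{wj}=(\rho/M)^{M+1-j}r_w\quad(|w|=n-1).$$
The smallest one is
$$r_*=r_\emptyset\,\rho^{(n-1)L}(\rho/M)^M. \tag{4.1}$$
Put $d_w=r_w$ if $|w|<n$, and $d_w=r_w^2$ if $|w|=n$.

Starting from $y_\emptyset=p/P$, we define points and normal vectors by
$$y_{wj}=y_w+d_{wj}f_{wj},\qquad u_{wj}=y_w-\alpha y_{wj}=\beta y_w-\alpha d_{wj}f_{wj}.$$
To choose the unit vectors $f_{wj}$, let $E_w$ be the orthogonal complement of the vectors $u_v$, where $v$ runs over the nonempty prefixes of $w$. Write the projection of $y_w$ onto $E_w$ as $R_w\zeta_w$, with $R_w\ge0$ and $\|\zeta_w\|=1$.

If $|w|=n-1$, take $f_{wj}=-\zeta_w$. If $|w|\le n-2$, then $\dim E_w\ge2$. Choose a unit vector $\zeta_w'\in E_w$ orthogonal to $\zeta_w$, and take
$$f_{wj}=-t\,\zeta_w+(-1)^j\sqrt{1-t^2}\,\zeta'_w,\qquad t=\frac{d_{wj}}{2R_w}. \tag{4.2}$$

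**LEMMA 4.1.** *The construction is well defined, with $t\le\rho/2$ in (4.2). If $|w|<n$, then $\|y_w\|=1$ and $R_w\ge r_w$. If $|w|=n$, then $0<\delta(y_w)\le2r_w^2$.*

*Proof.* The claim holds for the empty word. Assume it for $w$, and write $R=R_w$ and $d=d_{wj}\le\rho R$.

If $|w|=n-1$, then $\delta(y_{wj})=2dR-d^2\in(0,2d]$.

If $|w|\le n-2$, then $t\le\rho/2$ and $\langle y_w,f_{wj}\rangle=-d/2$, so $\|y_{wj}\|=1$. Let $Y$ and $Y'=Y+df_{wj}$ be the projections of $y_w$ and $y_{wj}$ onto $E_w$. The number $R_{wj}$ is the distance from $Y'$ to the line spanned by $Y-\alpha Y'$. The parallelogram on $Y'$ and $Y-\alpha Y'$ has area $dR\sqrt{1-t^2}$, and $\|Y-\alpha Y'\|\le\beta R+d$. Hence
$$R_{wj}\ge\frac{d\sqrt{1-t^2}}{\beta+\rho}\ge d=r_{wj}.\qquad\square$$

Summing the step lengths shows that
$$y_w-y_v\in E_v\quad\text{and}\quad\|y_w-y_v\|\le2\rho r_v\qquad\text{if $v$ is a prefix of $w$}. \tag{4.3}$$

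For a nonempty word $v$, put
$$D_v=\langle u_v,y_{v^-}-y_v\rangle,\qquad\ell_v(z)=\frac{\langle u_v,z-y_v\rangle}{D_v}.$$
We have $D_v=(\alpha+\beta/2)d_v^2$ if $|v|<n$, and $D_v=\alpha d_v^2+\beta d_vR_{v^-}$ if $|v|=n$. In both cases $\alpha d_v^2\le D_v\le r_v^2$.

Let $z\in C$ and $\tau=\|z-y_{v^-}\|$. By (2.3),
$$\ell_v(z)=1-\frac1{D_v}\Big[\alpha d_v\langle f_v,z-y_{v^-}\rangle+\frac\beta2\big(\tau^2+\delta(z)\big)\Big]. \tag{4.4}$$
Thus $\ell_v(z)\le1+(\alpha d_v\tau-\beta\tau^2/2)/D_v$, which implies
$$\ell_v(z)\le1+\frac\tau{d_v},\qquad\ell_v(z)\le\frac1\beta,\qquad\ell_v(z)<0\ \text{ if }\ \tau\ge\frac{4r_v}\beta=\frac{r_v}{5\rho}. \tag{4.5}$$

We attach to $v$ the weight $A_v=1+\beta(2|v|+\epsilon_v)\in[1,4]$, where, $j$ being the last letter of $v$,
$$\epsilon_v=\begin{cases}1&\text{if }|v|<n,\ j=1,\\ 0&\text{if }|v|<n,\ j>1,\\ 1-j/M&\text{if }|v|=n.\end{cases}$$
The function of the example is
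$$\varphi=\max\Big\{0,\ \max_{v\ne\emptyset}\varphi_v\Big\},\qquad\varphi_v=\frac\beta4A_v\ell_v. \tag{4.6}$$
By (4.5), $\varphi\in\Phi$. Since $\|u_v\|\le1$, the slope of each piece has norm at most $\beta/(\alpha d_v^2)\le r_*^{-4}$.

The next lemma shows that the piece revealed at $y_w$ is the one indexed by the next word.

**LEMMA 4.2.** *Let $w$ be a word and let $\eta=\beta\rho/(32M)$.*

*(a) If $\emptyset\ne v\preceq w$, then $\varphi_v(y_w)\le0$, with equality when $v$ is a prefix of $w$.*

*(b) If $w$ is not the last word, then $\varphi_{w^+}(y_w)\ge\beta(1-\rho)/4$. Moreover, $\varphi_{w^+}$ exceeds every other piece of (4.6) at $y_w$ by at least $\eta$.*

*Proof.* If $v$ is a prefix of $w$, then $\ell_v(y_w)=0$ by (4.3). Otherwise, let $\xi$ be the longest common prefix of $v$ and $w$. Let $j$ and $i$ be the letters following $\xi$ in $v$ and in $w$ respectively, with $i=0$ if $w=\xi$. Call $v$ *pending* if $v=\xi j$ and $j>i$. All pending words come after $w$.

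*1. If $v$ is neither a prefix of $w$ nor pending, then $\ell_v(y_w)<0$.* When $|\xi|=n-1$, we have $i>j$ and $\ell_v(y_w)=1-d_w/d_v<0$.

When $|\xi|<n-1$, put $r=r_{\xi k}$ with $k=\max\{i,j\}$. Either $i>j$, or $i<j$ and $\xi j$ is a prefix of $v^-$. In both cases $r_v\le\rho r$. By (4.3), one of the points $y_w$, $y_{v^-}$ is at distance at least $(1-2\rho)r$ from $y_\xi$, and the other is at distance at most $2\rho r$. So
$$\|y_w-y_{v^-}\|\ge r/2\ge r_v/(2\rho),$$
and (4.5) applies. This also proves (a).

*2. Values for a pending word $v=\xi j$.* If $i=0$, then $\ell_v(y_w)=1$. If $i\ge1$ and $|v|=n$, then
$$\ell_v(y_w)=1-d_w/d_v\in[1-(\rho/M)^2,\,1].$$
If $i\ge1$ and $|v|<n$, then (4.3) and (4.5) give $\ell_v(y_w)\le1+2\rho^{j-i}$.

In this last case, suppose further that $j=i+1$, and write $d=d_v$. The alternating signs in (4.2) give $\langle f_{\xi j},f_{\xi i}\rangle\le-1+\rho$. Since $d_{\xi i}=\rho d$, it follows from (4.3) and Lemma 4.1 that
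$$\langle f_v,y_w-y_\xi\rangle\le-\rho d(1-3\rho),\qquad\|y_w-y_\xi\|^2+\delta(y_w)\le6\rho^2d^2 .$$
The bracket in (4.4) is then at most $(-\rho/2+3\rho^2)d^2\le-\rho d^2/4$. Therefore $\ell_v(y_w)\ge1+\rho/4$.

*3. Comparison.* The successor $w^+$ is the first among the pending words of maximal length. By part 2, $\ell_{w^+}(y_w)\ge1-\rho$. In view of part 1, it remains to show that
$$A_{w^+}\ell_{w^+}(y_w)-A_v\ell_v(y_w)\ge\rho/(8M)$$
for every other pending word $v=\xi j$. There are four cases.

- If $|v|<|w^+|$, then $A_{w^+}\ge A_v+\beta$ and $\ell_v(y_w)\le1+2\rho$. The difference is at least $\beta-12\rho=8\rho$.
- If $|v|=|w^+|=n$, it is at least $\beta/M-4(\rho/M)^2\ge\rho/M$.
- If $|v|=|w^+|<n$ and $i=0$, it equals $\beta$.
- If $|v|=|w^+|<n$ and $i\ge1$, the weights are equal and $j\ge i+2$. The difference is at least $\rho/4-2\rho^2\ge\rho/8$. □

**PROPOSITION 4.3.** *Assume (2.1), $\|p\|>1$, $\Delta\le\beta/5$ and $r_*^{-36}\le\nu\le\infty$. On the function (4.6), the full model makes exactly*
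$$\sum_{k=1}^{n-1}L^k+L^{n-1}M$$
*null steps.*

*Proof.* Let $\theta_w$ be the maximum of $0$ and of the pieces $\varphi_v$ with $\emptyset\ne v\preceq w$. We show that the models run through all the functions $\theta_w$ in order.

*1. The first model.* For every nonempty $v$, we have $\|x-y_{v^-}\|\ge1-\|x\|\ge r_v/\rho$. So $\varphi_v(x)<0$ by (4.5), and $\theta^1=0=\theta_\emptyset$.

*2. The subproblem without barrier.* Iterating the relation $y_{v^-}=\alpha y_v+u_v$ gives
$$p-y_w=(P\alpha^{|w|}-1)y_w+\sum_vP\alpha^{|v|-1}u_v,$$
where $v$ runs over the nonempty prefixes of $w$. The first term is normal to $C$ at $y_w$, because its coefficient is nonnegative and vanishes when $|w|=n$. The sum equals $\mu\sum_v\lambda_v\nabla\varphi_v$, with
$$0\le\lambda_v\le\frac{8D_v}{\mu\beta}\le\frac{8\rho^{2|v|}}\beta,\qquad\sum_v\lambda_v<1.$$
By Lemma 4.2(a), these pieces and the zero piece are active in $\theta_w$ at $y_w$. So the sum lies in $\mu\,\partial\theta_w(y_w)$. Hence $y_w$ minimizes $Q=\mu\theta_w+\frac12\|\cdot-p\|^2$ over $C$.

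*3. The effect of the barrier.* Let $\tilde y$ be the trial point of the model $\theta_w$, that is, the minimizer of $Q+\mu\psi$. If $\nu=\infty$, then $\tilde y=y_w$. Otherwise put $t=\nu^{-1/2}\le r_*^{18}$. The function $Q$ is $2r_*^{-4}$-Lipschitz on $C$, while $\psi\ge0$ and $\psi((1-t)y_w)\le t$. Comparing $\tilde y$ with $(1-t)y_w$, we get
$$\tfrac12\|\tilde y-y_w\|^2\le Q(\tilde y)-Q(y_w)\le2r_*^{-4}t+t\le3r_*^{14}.$$
So each piece of $\varphi$ changes by at most $\sqrt6\,r_*^3$ between $y_w$ and $\tilde y$. This is less than $\eta/2$, because $\eta\ge r_*^2/2$ and $r_*\le1/40$.

If $w$ is not the last word, Lemma 4.2 shows that $\varphi_{w^+}$ is the only active piece of $\varphi$ at $\tilde y$, and that
$$\varphi(\tilde y)-\theta_w(\tilde y)\ge\beta(1-\rho)/4-\eta>\beta/5.$$
The step is null and the next model is $\theta_{w^+}$. For the last word, $\theta_w=\varphi$ and the loop stops. Thus there are as many null steps as nonempty words. □

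We can now compare the two models on the same instance.

**THEOREM 4.4.** *Let $H=\mathbb R^n$, $x=0$, $\mu=1$, $\|p\|=2$ and $\Delta=1/(10n)$. There is a piecewise linear $\varphi\in\Phi$ such that, for either barrier and every $\nu$ with $(80n)^{72n}\le\nu\le\infty$:*

*(a) the full model makes exactly $2^{n+1}-2$ null steps;*

*(b) the three-cut model makes at most $c\,n^7\log^2(2n)$ null steps, where $c$ is an absolute constant.*

*Proof.* Take $L=M=2$. Since $\beta\ge1/(2n)$, we have $\Delta\le\beta/5$ and $r_*=\rho^{2n}/4\ge(80n)^{-2n}$. Proposition 4.3 gives (a). Theorem 3.4, with $K=5$ and $G=(80n)^{8n}$, gives (b). □

These data occur at the first iteration of the method of [15], started at the origin with $\mu_0=1$, for the strongly monotone operator $F(y)=y-p$.

## 5. Exact complexity of the full model

We now show that the construction of §4 is optimal in fixed dimension. In this section $H=\mathbb R^n$, $\varphi\in\Phi$, the model is the full one, and the steps $1,\dots,N$ are null. Indices range over $\{0,\dots,N\}$, and the implied constants depend only on $n$, $K$ and $\Delta$.

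Since all cuts are kept, any two indices $j<i$ satisfy
$$\langle g_i-g_j,y^i-y^j\rangle=[\varphi(y^i)-c_j(y^i)]+[\varphi(y^j)-c_i(y^j)]>\Delta. \tag{5.1}$$
In particular, the trial points are distinct. We draw two counting lemmas from this inequality.

**LEMMA 5.1.** *For every $z\in C$ and $T\ge2$, the number of indices $j$ with $c_j(z)\ge-2K$ and $\|g_j\|\le T$ is $O(\log T)$.*

*Proof.* It suffices to show that, for each $U\ge1$, only $O(1)$ of these indices satisfy $U\le\max\{1,\|g_j\|\}\le2U$. Map such an index to
$$\big(\sqrt U\,(y^j-z),\ U\delta(y^j)\big)\in\mathbb R^{n+1}.$$
The images lie in a bounded set depending only on $K$. This is clear for $U=1$. For $U>1$, Lemma 2.1(a) with $V=1$ and $v=g_j/\|g_j\|$ gives
$$\delta(y^j)+\|y^j-v\|^2\le2/U,\qquad\|z-v\|^2\le2(1+2K)/U.$$

Suppose that the images of $i\ne j$ are at distance $\epsilon\le1$. By Lemma 2.1(b), both $\langle g_j,y^j-y^i\rangle$ and $\langle g_i,y^i-y^j\rangle$ are at most $\epsilon+\epsilon^2+2\epsilon\le4\epsilon$. Then (5.1) gives $\epsilon>\Delta/8$. A volume comparison bounds the number of images. □

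**LEMMA 5.2.** *Every line contains $O(\log G/\log\log G)$ of the points $y^0,\dots,y^N$.*

*Proof.* Choose a unit direction $v$ of the line so that at least half of the trial points on it satisfy $\langle g_j,v\rangle\ge0$. List these points in the direction $v$. Let $\tau_0<\dots<\tau_{k+1}$ be their coordinates, and let $h_0,\dots,h_{k+1}$ be the corresponding numbers $\langle g_j,v\rangle$. We may assume $k\ge1$.

By (5.1), $(h_{l+1}-h_l)(\tau_{l+1}-\tau_l)>\Delta$. Thus $h_1\ge\Delta/2$ and $\tau_{l+1}-\tau_l\ge\Delta/h_{l+1}$. The function $\varphi$ increases by at most $1$ along the line within $C$. The subgradient inequality and the inequality of arithmetic and geometric means therefore give
$$1\ge\sum_{l=1}^kh_l(\tau_{l+1}-\tau_l)\ge\Delta\sum_{l=1}^k\frac{h_l}{h_{l+1}}\ge\Delta k\Big(\frac\Delta{2G}\Big)^{1/k}.$$
Hence $k\log(\Delta k)\le\log(2G/\Delta)$, and the result follows. □

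**PROPOSITION 5.3.** *Under (2.1), the full model in $\mathbb R^n$ makes $O\big((\log G)^n/\log\log G\big)$ null steps on every $\varphi\in\Phi$.*

*Proof.* By Lemma 5.2, it suffices to cover $y^1,\dots,y^N$ by $O((\log G)^{n-1})$ lines.

For a nonempty set $S$ of indices, put $\theta_S=\max_{j\in S}c_j$, and let $y(S)$ minimize $\theta_S+q$. Let $\mathcal F_1$ consist of the singletons $\{j\}$ with $\|g_j\|\le K$, and define
$$\mathcal F_{k+1}=\big\{S\cup\{j\}:\ S\in\mathcal F_k,\ c_j(y(S))>\theta_S(y(S))\big\}.$$
A cut with $\|g_j\|\le K$ is at least $-2K$ on $C$. So Lemma 5.1 gives $|\mathcal F_1|=O(1)$, and $\theta_S\ge-2K$ on $C$ for every $S\in\mathcal F_k$. Applying Lemma 5.1 at the points $y(S)$, we obtain
$$|\mathcal F_k|=O\big((\log G)^{k-1}\big),\qquad1\le k\le n.$$

Fix $i\ge1$. By Carathéodory's theorem, $a_i$ is a convex combination of cuts $c_j$, $j\in J$, that are active in $\theta^i$ at $y^i$ and have affinely independent slopes. Then $y(J)=y^i$. Since $y^i$ minimizes $a_i+q$, inequality (2.2) and Lemma 2.2 give
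$$a_i(0)\ge a_i(y^i)-2/\mu\ge1-K.$$
So some $j\in J$ satisfies $c_j(0)\ge1-K$, and then $\|g_j\|\le K$ by Lemma 2.1(a). Thus $J$ contains a member of $\mathcal F_1$.

Now let $S\subseteq J$ belong to $\mathcal F_k$. If $c_j(y(S))\le\theta_S(y(S))$ for all $j\in J$, then $y(S)$ minimizes $\theta_J+q$, and $y(S)=y^i$. Otherwise $S$ extends within $J$ to a member of $\mathcal F_{k+1}$. This is Clarkson's observation [1].

Consequently, either $y^i=y(S)$ for some $S\in\mathcal F_k$ with $k<n$, or $J$ contains some $S\in\mathcal F_n$. In the second case, $y^i$ lies in the set where the $n$ cuts indexed by $S$ coincide. That set is a line, because their slopes are affinely independent. So one line for each member of $\mathcal F_1\cup\dots\cup\mathcal F_n$ is enough. □

**THEOREM 5.4.** *Fix $n\ge1$ and data in $\mathbb R^n$ satisfying (2.1), with $\|p\|>1$ and $\Delta\le(\|p\|-1)/(10n)$. For either barrier, let $N(\nu)$ be the largest number of null steps of the full model, over all $\varphi\in\Phi$ and all choices of subgradients. Then*
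$$N(\nu)=\Theta\!\left(\frac{(\log\nu)^n}{\log\log\nu}\right)\qquad\text{as }\nu\to\infty,$$
*with constants depending on the fixed data. This order is attained by piecewise linear functions.*

*Proof.* The upper bound is Proposition 5.3 with $G=2K\nu$. For the lower bound, take
$$L=\lfloor\epsilon\log\nu\rfloor,\qquad M=\Big\lfloor\frac{\epsilon\log\nu}{\log\log\nu}\Big\rfloor .$$
By (4.1),
$$\log(1/r_*)\le\log(1/r_\emptyset)+\epsilon\,[\,n\log(1/\rho)+1\,]\log\nu$$
for $\epsilon\le1$ and large $\nu$. For a small enough fixed $\epsilon>0$, we thus have $\nu\ge r_*^{-36}$ for all large $\nu$. Since $\Delta\le\beta/5$, Proposition 4.3 gives $N(\nu)\ge L^{n-1}M$. □

For such data and every $n\ge3$, the worst case of the full model therefore grows strictly faster in $\nu$ than that of the three-cut model. We do not know whether the exponents in Theorem 3.4 are optimal. Our upper bounds also use the geometry of the ball, and they deteriorate through $K$ when the center approaches the boundary. It remains open whether the three-cut model has a bound that is polylogarithmic in $1/(1-\|x\|)$ as well as in $\nu$.
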